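\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{parskip,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clip}{clip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\veps}{\varepsilon}
\newcommand{\fat}{\mathrm{fat}}

\title{Iterated $\ell_\infty$ Vector Contraction for Rademacher Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

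\begin{document}
\maketitle

\begin{abstract}
The scalar and Euclidean contraction inequalities can be alternated with convex
hulls any number of times at no cost. We ask whether the same is true of
$\ell_\infty$ contraction in $\R^K$. We show that each round costs a factor of
exactly $\sqrt K$, and that already for $K=2$ a class of two functions generates
classes whose Rademacher complexity is linear in the sample size. Among all
norms, only the Euclidean ones avoid a polynomial loss.
\end{abstract}

\section{Introduction}

The Rademacher complexity of a set $T\subseteq\R^n$ is
\[
\Rad(T)=\E_\eps\sup_{z\in T}\sum_{t=1}^n\eps_tz_t,
\]
where $\eps_1,\ldots,\eps_n$ are independent uniform signs. For a function class
$\cG$, write $\cG(x_{1:n})=\{(g(x_t))_{t\le n}: g\in\cG\}$. When $\cG$ is
real-valued, its worst-case complexity is
$\Rad_n(\cG)=\sup_{x_{1:n}}\Rad(\cG(x_{1:n}))$. Two rules account for much of
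the usefulness of these quantities: $\Rad$ is unchanged by convex hulls, and it
does not increase when a $1$-Lipschitz function is applied at each sample point
\citep{LT91,BM02}. Neither rule loses a constant, so they can be alternated
indefinitely. This is the basis of layer-by-layer bounds for neural networks,
where any constant lost in a layer compounds with depth \citep{NTS15,GRS18}.

For a class $\cF$ of $\R^K$-valued functions, both rules survive if Lipschitz
constants are measured in $\ell_2$. One passes to Gaussian complexity and uses
the Sudakov--Fernique inequality; see \citet{Maurer16} for the Rademacher form of
$\ell_2$ contraction. For real-valued $\phi=(\phi_1,\ldots,\phi_n)$ that are
$1$-Lipschitz in $\ell_\infty$, \citet{FR19} proved that
\begin{equation}\label{eq:FR}
\Rad(\phi\circ\cF(x_{1:n}))\le\tilde O(\sqrt K)\cdot\max_i\Rad_n(\cF|_i),
\end{equation}
where $\cF|_i$ is the class of $i$th coordinates. Related results are due to
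\citet{LDZK19}, \citet{RK20}, \citet{AK24} and \citet{AMMSW26}. These results
concern a single Lipschitz map.

Can \eqref{eq:FR} be iterated? Start from $S_0=\cF(x_{1:n})$ and form
\begin{equation}\label{eq:layers}
S_j=\conv(\Phi^j\circ S_{j-1}),\qquad j=1,\ldots,h,
\end{equation}
where $\Phi^j$ applies a fixed $1$-Lipschitz map $\Phi^j_t:\R^K\to\R^K$ at the
$t$th sample point. Let $\Rad^{(h)}_n(\cF)$ be the supremum of
$\Rad(\phi\circ S_h)$ over all samples and maps, so that \eqref{eq:FR} is the
case $h=0$. There is reason to hope that depth is free. Lipschitz maps alone
compose to a single Lipschitz map, and convex hulls alone leave the right-hand
side of \eqref{eq:FR} unchanged. Moreover, a convex combination uses the same
weights in all $K$ coordinates, so a layer is never handed $K$ independent copies
of the previous class.

We show that the answer is nevertheless negative, and we determine the cost.
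\begin{itemize}
\item For $K=2$, a class of \emph{two functions}, with
$\Rad_n(\cF|_i)\le\sqrt n$, has $\Rad_n^{(h)}(\cF)\ge n/2$ for large $h$.
Depth $O_\delta(\log n)$ already gives $n^{1-\delta}/2$
(Theorem~\ref{thm:collapse}).
\item The optimal constant at depth $h$ is exactly $K^{h/2}$, and every
nontrivial class with $\sqrt n$ rates grows at the exponential rate $\sqrt K$
per layer (Theorem~\ref{thm:exact}).
\item For $K\le n$, the bound \eqref{eq:FR} persists up to a factor $n^{o(1)}$
when $h=o(\log n/\log\log n)$, and this range of depths is optimal
(Theorem~\ref{thm:shallow} and Proposition~\ref{prop:threshold}).
\item Every non-Euclidean norm loses a power of $n$ at logarithmic depth. For
$\ell_p$ with $p\ge2$ the rate per layer is exactly $K^{1/2-1/p}$
(Theorem~\ref{thm:norms}).
\end{itemize}
In particular, $\ell_\infty$ has no substitute for Gaussian complexity: any upper
bound on Rademacher complexity that obeys both rules is of order $n$ on a class
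of two functions. In a related spirit, \citet{ZZ26} show that one particular
metric functional, Talagrand's $\gamma_2$, is unstable under convex hulls in
$L^p$ spaces. The obstruction here applies to all functionals and is present in
dimension two.

\section{Iterating the $\ell_\infty$ contraction inequality}

The norm on $\R^K$ is $\ell_\infty$ unless we say otherwise, and classes are
nonempty and pointwise bounded. We call one round of \eqref{eq:layers} a
\emph{layer}. A class $\cF$ \emph{generates} $T\subseteq\R^n$ \emph{at depth $h$}
if $T\subseteq\phi\circ S_h$ for some sample, some $h$ layers and some
$1$-Lipschitz $\phi_t:\R^K\to\R$. Thus $\Rad_n^{(h)}(\cF)$ is the supremum of
$\Rad(T)$ over such sets. A generated set remains generated if we increase $h$,
delete or repeat coordinates, or pad with zeros. If $\cF$ generates $T$ and
$a>0$, then $a\cF$ generates $aT$.

Repeating each of $m\le n$ points $\lfloor n/m\rfloor$ times, and using Jensen's
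inequality with the Khintchine bound $\E|\eps_1+\cdots+\eps_k|\ge\sqrt{k/2}$,
gives
\begin{equation}\label{eq:repeat}
\Rad_n(\cG)\ge\tfrac12\sqrt{n/m}\,\Rad_m(\cG),\qquad
\Rad^{(h)}_n(\cF)\ge\tfrac12\sqrt{n/m}\,\Rad^{(h)}_m(\cF).
\end{equation}
We also use McShane's theorem: a real-valued $1$-Lipschitz function on a subset
of $\R^K$ has a $1$-Lipschitz extension to $\R^K$.

Call $\cF$ \emph{separated} if $\|f(x)-f'(x)\|\ge2$ for some $f,f'\in\cF$ and
some $x$. Any class with at least two elements is separated after rescaling. For
a unit vector $e$, the $1$-Lipschitz map
$y\mapsto(\min\{\|y-f(x)\|,2\}-1)e$ sends $f(x)$ and $f'(x)$ to $-e$ and $e$.
This map can be merged into the first layer. Hence every separated class
generates whatever is generated by the class $\cF_0$ of the two constant
functions $\pm e$.

\begin{theorem}[Two functions generate every sign pattern]\label{thm:collapse}
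Let $K\ge2$ and let $\cF$ be separated. For all integers $N,k\ge1$,
\[
\Rad_n^{(h)}(\cF)\ge2^{-k}n\qquad\text{whenever $n\le N^k$ and $h\ge k2^N$.}
\]
In particular, $\Rad_n^{(h)}(\cF)\ge n/2$ for $h\ge2^n$. Also, for each
$\delta>0$ there is $C_\delta$ such that
$\Rad_n^{(h)}(\cF)\ge\frac12n^{1-\delta}$ for $h\ge C_\delta\log(2n)$.
\end{theorem}
\begin{proof}
The proof rests on the fact that a point of a convex hull is not determined by
its $\ell_\infty$ distances to the vertices. Consider
\[
\tau(y)=\big(y_1,\ (1-\|y\|_\infty)_+,\ 0,\ldots,0\big).
\]
Each coordinate of $\tau$ is $1$-Lipschitz, so $\tau$ is $1$-Lipschitz. It fixes
$e_1$ and $-e_1$, and it exchanges their midpoint $0$ with $e_2$.

\begin{lemma}\label{lem:swap}
Starting from the two constant sequences $\pm e_1$ in $(\R^K)^N$, there are $2^N$
layers whose output contains $\{0,e_2\}^N$.
\end{lemma}
\begin{proof}
Identify $\{0,e_2\}^N$ with $\mathbb F_2^N$. We show by induction on
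$1\le j\le2^N$ that $S_j$ can be made to contain the constant sequences
$\pm e_1$ and a set $B_j\subseteq\mathbb F_2^N$ of size $j$. The first layer uses
the identity, and its convex hull supplies $B_1=\{0\}$.

Given $B_j\ne\mathbb F_2^N$, pick $b\notin B_j$. Let $\Phi_t^{j+1}$ be $\tau$ if
$b_t=1$ and the identity otherwise. This fixes the two constant sequences and
sends $B_j$ to $B_j+b$, which does not contain $0$. The convex hull supplies $0$
again, so we may take $B_{j+1}=(B_j+b)\cup\{0\}$.
\end{proof}

The map $y\mapsto(y_2-\frac12)e_1$, which can be merged with whichever map comes
next, sends $\{0,e_2\}^N$ to $\{\pm\frac12e_1\}^N$. If each sample point is
repeated $N$ times, this set is a Cartesian product of $N$ half-size copies of
the starting set of Lemma~\ref{lem:swap}. Convex hulls commute with Cartesian
products, so the lemma can be run in all $N$ blocks at once. After $k$ such
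stages we have generated $\{\pm2^{-k}\}^{N^k}$ at depth $k2^N$. Deleting all but
$n$ coordinates proves the bound.

For the two special cases, take $(N,k)=(n,1)$, and take
$N=2^{\lceil1/\delta\rceil}$ with $k=\lfloor\log_Nn\rfloor+1$.
\end{proof}

The maps need not vary with the layer or the sample point. Let $\cX=\mathbb N$,
let $\cF$ consist of $f_\pm(x)=(4x\pm1,0)$, and let $(b_x)$ be a binary sequence
containing every finite word. Set $\psi(4x\pm1,0)=0$ and $\psi(4x,a)=a\oplus b_x$
for $a\in\{0,1\}$. These are binary values on a $1$-separated set, so $\psi$ has
a $1$-Lipschitz extension. Now use the single map $\Phi(y)=(y_1+4,\psi(y))$
everywhere. At input $x$, layer $j$ performs a translate of the exchange exactly
when $b_{x+j-1}=1$. Suitable inputs $x_1,\ldots,x_N$ therefore reproduce
Lemma~\ref{lem:swap}, and the second coordinate shatters them at depth $2^N$.

\subsection{The exact cost of a layer}

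At any fixed depth the $\sqrt n$ rate is preserved, and we can find the best
constant. Define
\[
\Gamma(\cG)=\sup_n\frac{\Rad_n(\cG)}{\sqrt n},\qquad
\Gamma^{(h)}(\cF)=\sup_n\frac{\Rad^{(h)}_n(\cF)}{\sqrt n}.
\]

\begin{theorem}[Iterated $\ell_\infty$ contraction inequality]\label{thm:exact}
For every $\cF\subseteq\{f:\cX\to\R^K\}$ and $h\ge0$,
\begin{equation}\label{eq:exact}
\Gamma^{(h)}(\cF)\le K^{h/2}\sum_{i=1}^K\Gamma(\cF|_i).
\end{equation}
The constant $K^{h/2}$ is optimal for every $K$ and $h$. Moreover, for each
$0<\lambda<\sqrt K$ there are $c>0$ and $A>1$, depending only on $\lambda$ and
$K$, such that every separated class satisfies
\begin{equation}\label{eq:growth}
\Rad_n^{(h)}(\cF)\ge c\lambda^h\sqrt n\qquad\text{for all $h\ge0$ and $n\ge A^h$.}
\end{equation}
Hence $\Gamma^{(h)}(\cF)^{1/h}\to\sqrt K$ whenever
$0<\sum_i\Gamma(\cF|_i)<\infty$.
\end{theorem}
\begin{proof}
The upper bound is the replacement argument of \citet{Maurer16}, which loses no
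constant in $\ell_\infty$. Let $U,\psi:\Theta\to\R$ and $s:\Theta\to\R^K$ be
bounded, with $|\psi(\theta)-\psi(\theta')|\le\|s(\theta)-s(\theta')\|_\infty$.
Then
\begin{align*}
\E\sup_\theta\,[U+\eps\psi]
&=\tfrac12\sup_{\theta,\theta'}
  \big[U(\theta)+U(\theta')+|\psi(\theta)-\psi(\theta')|\big]\\
&\le\max_i\E\sup_\theta\,[U+\eps_is_i]
\le\E\sup_\theta\Big[U+\sum_i\eps_is_i\Big],
\end{align*}
where the last step is Jensen's inequality. Put
\[
W_m(S)=\E\sup_{s\in S}\sum_{t\le n}\sum_{i\le K}\sum_{l\le m}\eps_{t,i,l}s_{t,i}.
\]
Replacing one sign at a time gives $\Rad(\phi\circ S)\le W_1(S)$ and
$W_m(\Phi\circ S)\le W_{Km}(S)$. Since $W_m$ is unchanged by convex hulls,
\[
\Rad(\phi\circ S_h)\le W_{K^h}(S_0)\le\sum_i\Rad_{nK^h}(\cF|_i),
\]
which proves \eqref{eq:exact}.

We prove the lower bounds for an arbitrary norm, in terms of its Orlicz constant
\begin{equation}\label{eq:omega}
\omega=\sup\Big\{\Big(\sum_{k=1}^m\|v_k\|^2\Big)^{1/2}:\ m\ge1,\
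\Big\|\sum_{k=1}^m\pm v_k\Big\|\le1\text{ for all signs}\Big\}.
\end{equation}
This equals $1$ for a Euclidean norm, so it is finite for every norm on $\R^K$.
For $\ell_\infty$, the standard basis gives $\omega\ge\sqrt K$. Fix a unit vector
$e$ and a norm-one linear functional $e^*$ with $e^*(e)=1$.

It is convenient to work with an operation on scalar sets. Let
$T\subseteq[-1,1]^n$ be compact, let $Q$ be a finite set, and let $u^j_{t,q}$ be
vectors of norm at most one, for $j\le M$, $t\le n$ and $q\in Q$. Define
\[
u[T]=\Big\{\Big(\frac1M\sum_{j=1}^Mz_t^ju^j_{t,q}\Big)_{t,q}:\
z^1,\ldots,z^M\in\conv T\Big\}.
\]
A \emph{step with $M$ branches} replaces $T$ by a nonempty compact set
$T'\subseteq\phi\circ u[T]$, where the $\phi_{t,q}:\R^K\to\R$ are $1$-Lipschitz
and vanish at $0$. Note that $T'\subseteq[-1,1]^{n|Q|}$. Steps tensorize:
\begin{equation}\label{eq:tensor}
\text{if a step takes $T$ to $T'$, then a step with as many branches takes }
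\textstyle\prod_sb_sT\text{ to }\prod_sb_sT',
\end{equation}
for any finite family $b_s\in[0,1]$. To see this, use the same vectors in every
block, and use the functions $b_s\phi_{t,q}(\cdot/b_s)$ in block $s$ (or $0$ if
$b_s=0$).

The first lemma simulates a step by a layer. A constant offset tells the layer
which branch to take, and the convex hull regenerates the offsets for the next
layer. Write $I_L$ for the set of constant sequences $(ae,\ldots,ae)$ with
$|a|\le L$, and write $Te=\{(z_te)_t:z\in T\}$.

\begin{lemma}\label{lem:simulate}
Suppose $T_h$ is obtained from $T_0$ by $h$ steps with $M$ branches in total. If
$\cF(x_{1:n})\supseteq T_0e+I_{4M}$ for some sample, then $\cF$ generates $T_h$
at depth $h$. If $T_0=\{\pm1\}\subseteq\R$, then every separated class generates
$T_h/(1+4M)$ at depth $h+1$.
\end{lemma}
\begin{proof}
By repeating sample points at the outset, we may assume $|Q|=1$ in every step.
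Let $V$ be a set of sequences with entries in the unit ball, and let
$T\subseteq\phi\circ V$, where the $\phi_t$ are $1$-Lipschitz and vanish at $0$.
Let $u$ have $m$ branches and let $L\ge0$. We construct a layer with
\begin{equation}\label{eq:tag}
\conv\big(\Phi\circ(V+I_{L+4m})\big)\supseteq u[T]+I_L.
\end{equation}
The entries of $u[T]$ again lie in the unit ball, so the first claim then follows
by induction from $V=T_0e$ and $\phi_t=e^*$.

Let $\clip_r$ be the projection of $\R$ onto $[-r,r]$, and put
$\psi_t(y)=\clip_{(2-\|y\|)_+}(\phi_t(y))$. This is the median of three
$1$-Lipschitz functions, so it is $1$-Lipschitz. It equals $\phi_t$ on the unit
ball and vanishes when $\|y\|\ge2$. With $c_{j,\pm}=\pm(L+4j)e$, define
\[
\Phi_t(y)=\clip_L(e^*(y))\,e+\sum_{j=1}^m\sum_\pm\psi_t(y-c_{j,\pm})\,u_t^j.
\]
On the closed ball of radius $2$ around a center, the first term is constant and
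all summands but one vanish. Outside the open balls, only the first term remains.
Thus $\Phi_t$ is $1$-Lipschitz on each of these sets. Every segment splits into
finitely many subsegments, each lying in one of them, so $\Phi_t$ is
$1$-Lipschitz. For $s\in V$,
\[
\Phi_t(s_t+c_{j,\pm})=\phi_t(s_t)u_t^j\pm Le.
\]
Taking convex combinations over $s$ and the sign, and then averaging over $j$,
gives \eqref{eq:tag}.

For the second claim, one layer turns $\cF_0$ into $I_1$, which contains
$(T_0e+I_{4M})/(1+4M)$.
\end{proof}

The second lemma shows that a step can amplify \emph{any} set by the full factor
$\omega$. For $T\subseteq\R^n$, let
$g(T)=n^{-1/2}\E\sup_{z\in T}\sum_t\gamma_tz_t$, with independent standard
Gaussians $\gamma_t$. By the central limit theorem, $g(T)$ is the limit of
$\Rad(T')/\sqrt{nN}$ as $N\to\infty$, where $T'$ repeats each coordinate of $T$
exactly $N$ times.

\begin{lemma}\label{lem:amplify}
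For every nonempty compact $T\subseteq[-1,1]^n$ and every $\delta>0$, some step
takes $T$ to a set $T'$ with $g(T')\ge\omega\,g(T)-\delta$.
\end{lemma}
\begin{proof}
Take nonzero $v_1,\ldots,v_m$ admissible in \eqref{eq:omega}. Put $w_k=\|v_k\|$
and $w=(\sum_kw_k^2)^{1/2}$. We would like to send $\sum_ka_kv_k$ to
$\sum_ka_kw_k$. This becomes nearly $1$-Lipschitz once the $a_k$ are stored at
separated scales, like the digits of a number. Fix $\eta\in(0,1)$ and choose
positive integers $d_1,\ldots,d_m$ growing so fast that
\[
\sum_{j>k}2\eta^{-2}d_j^{-1/2}w_j\le\eta^2d_k^{-1/2}w_k\qquad\text{for all }k.
\]
Let $G_k=d_k^{-1/2}\big(\eta\mathbb Z\cap[-\eta^{-2},\eta^{-2}]\big)$. If
$a,a'\in\prod_kG_k$ first differ at index $k$, and $\Delta=|a_k-a'_k|w_k$, then
\[
\Big|\sum_j(a_j-a_j')w_j\Big|\le(1+\eta)\Delta,\qquad
\Big\|\sum_j(a_j-a_j')v_j\Big\|\ge(1-\eta)\Delta.
\]
Hence there is a $1$-Lipschitz function $\phi$ on $\R^K$ with
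\begin{equation}\label{eq:digits}
\phi\Big(\sum_ka_kv_k\Big)=\frac{1-\eta}{1+\eta}\sum_ka_kw_k
\qquad\text{for all }a\in\prod_kG_k.
\end{equation}

Next we choose the branches. Let $Q=\prod_k(\{\pm1\}\times[d_k])$, with elements
$q=(\rho_k,l_k)_{k\le m}$. There is one branch for each array of signs
$\sigma=(\sigma_{t,k,l})$, where $t\le n$, $k\le m$ and $l\le d_k$. Set
$u^\sigma_{t,q}=\sum_k\rho_k\sigma_{t,k,l_k}v_k$, which has norm at most one.
Then
\[
u[T]=\Big\{\Big(\sum_k\rho_ky_{t,k,l_k}v_k\Big)_{t,q}:y\in Y\Big\},\qquad
Y=\Big\{\big(\E_\sigma[\sigma_{t,k,l}z_t^\sigma]\big)_{t,k,l}:
z^\sigma\in\conv T\text{ for each }\sigma\Big\}.
\]
The set $Y$ is convex and invariant under sign changes of entries. It is
therefore closed under shrinking entries toward zero. By Bessel's inequality,
$\sum_{k,l}y_{t,k,l}^2\le1$ for all $y\in Y$ and all $t$.

Define $\Lambda y=(\sum_k\rho_ky_{t,k,l_k}w_k)_{t,q}$. Under the uniform measure
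on $Q$, the functions $q\mapsto\rho_k\mathbf 1\{l_k=l\}$ are orthogonal, with
squared norms $1/d_k$. So for any nonempty $Y'\subseteq Y$,
\begin{equation}\label{eq:width}
g(\Lambda Y')=n^{-1/2}\E\sup_{y\in Y'}
\sum_{t,k}w_kd_k^{-1/2}\sum_l\gamma_{t,k,l}\,y_{t,k,l}.
\end{equation}
For $Y'=Y$ the supremum is taken separately for each $\sigma$. Given $\sigma$,
the coefficients of $z^\sigma_1,\ldots,z^\sigma_n$ are independent centered
Gaussians of variance $w^2$. Therefore $g(\Lambda Y)=w\,g(T)$.

Now let $Y'=\{y\in Y: y_{t,k,l}\in G_k\text{ for all }t,k,l\}$. We move any
$y\in Y$ into $Y'$ by zeroing the entries of absolute value above
$\eta^{-2}d_k^{-1/2}$ and rounding the others toward zero. For fixed $t$ and $k$,
at most $\eta^4d_k$ entries are of the first kind, and together they have
$\ell_2$ norm at most one. By H\"older's inequality,
$d_k^{-1/2}\sum_l\gamma_{t,k,l}y_{t,k,l}$ changes by at most
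\[
\eta\Big(\frac1{d_k}\sum_l\gamma_{t,k,l}^4\Big)^{1/4}
+\frac\eta{d_k}\sum_l|\gamma_{t,k,l}|.
\]
This does not depend on $y$ and has expectation at most $3\eta$. By
\eqref{eq:width},
\[
g(\Lambda Y')\ge w\,g(T)-3\eta\sqrt n\sum_kw_k.
\]
By \eqref{eq:digits}, the set $T'=\frac{1-\eta}{1+\eta}\Lambda Y'$ lies in
$\phi\circ u[T]$. Take $w$ close to $\omega$, and then $\eta$ small.
\end{proof}

We can now show that \eqref{eq:exact} is optimal. Fix $\delta>0$, and let $T_0$
be the Euclidean unit ball of $\R^d$, with $d$ so large that $g(T_0)\ge1-\delta$.
Applying Lemma~\ref{lem:amplify} $h$ times gives $T_h$ with
$g(T_h)\ge(1-2\delta)\omega^h$, using some total number $M$ of branches. By
\eqref{eq:tensor}, the Cartesian power $T_h^r$ is obtained from $T_0^r$ with the
same $M$, and $g(T_h^r)=\sqrt r\,g(T_h)$. On $\cX=[rd]$, take
\[
\cF=\{x\mapsto(z_x+a)e_1:\ z\in T_0^r,\ |a|\le4M\}.
\]
Since $\|z\|_2\le\sqrt r$, we have $\sum_i\Gamma(\cF|_i)\le\sqrt r+4M$.
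Lemma~\ref{lem:simulate} and the central limit theorem give
$\Gamma^{(h)}(\cF)\ge(1-2\delta)\omega^h\sqrt r$. Let $r\to\infty$ and then
$\delta\to0$.

It remains to prove \eqref{eq:growth}, which we do for every $\lambda<\omega$.
Fix $\mu\in(\lambda,\omega)$ and an integer $\ell\ge2$ with
$\frac12\omega^{\ell-1}\ge\mu^\ell$. Start from $\{\pm1\}$, for which
$g=\sqrt{2/\pi}$, and apply Lemma~\ref{lem:amplify} $\ell-1$ times. After
enlarging $Q$ in the last step so as to repeat coordinates, we obtain
$T\subseteq[-1,1]^N$ with $N\ge2$ and $\Rad(T)\ge\mu^\ell\sqrt N$.

Take one more step, with branches $\sigma\in\{\pm1\}^N$, vectors
$u_t^\sigma=\sigma_te$ and $\phi_t=e^*$. The set $\phi\circ u[T]$ is invariant
under sign changes, and it contains a point whose coordinates sum to $\Rad(T)$.
So $\ell$ steps, with some total number $M$ of branches, take $\{\pm1\}$ to a set
$\prod_{t\le N}\{\pm b_t\}$ with $b_t\in[0,1]$ and
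$\sum_tb_t\ge\mu^\ell\sqrt N$. By \eqref{eq:tensor}, $k\ell$ steps then produce
a subset of $\R^{N^k}$ with Rademacher complexity $(\sum_tb_t)^k$.
Lemma~\ref{lem:simulate} and \eqref{eq:repeat} give
\begin{equation}\label{eq:power}
\Rad_n^{(k\ell+1)}(\cF)\ge\frac{\mu^{k\ell}\sqrt n}{2(1+4kM)}
\qquad\text{for }n\ge N^k.
\end{equation}
For $h\ge1$, take $k=\lfloor(h-1)/\ell\rfloor$ and $A=N$. Since $\mu>\lambda$,
this proves \eqref{eq:growth}. The case $h=0$ follows from \eqref{eq:repeat}.
\end{proof}

\subsection{The optimal range of depths}

The lower bounds in Theorem~\ref{thm:exact} use very large samples. If logarithms
of $n$ are allowed, then at small depth the factor $\sqrt K$ is paid only once.

\begin{theorem}\label{thm:shallow}
There is a universal constant $C$ such that, for all $\cF$, $n$ and $h$,
\[
\Rad_n^{(h)}(\cF)\le\sqrt K\,\big(C\log^2(2nK)\big)^{h+1}\max_i\Rad_n(\cF|_i).
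\]
\end{theorem}
\begin{proof}
We use the covering argument of \citet{SST10} and \citet{FR19}. As in
\citet{LDZK19} and \citet{RK20}, we treat the output coordinate as part of the
input. That is, we regard $S\subseteq(\R^K)^n$ as a real-valued class on
$\Omega=[n]\times[K]$, with worst-case complexity $\Rad_n(S)$. Splitting a sample
from $\Omega$ by output coordinate and using \eqref{eq:repeat},
\[
\Rad_n(S_0)\le\max_{n_1+\cdots+n_K=n}\sum_i\Rad_{n_i}(\cF|_i)
\le2\sqrt K\max_i\Rad_n(\cF|_i).
\]
Convex hulls preserve $\Rad_n$, and the final map is the special case
$\Phi_t=\phi_te_1$. So it suffices to prove that
$\Rad_n(\Phi\circ S)\le C\log^2(2nK)\,\Rad_n(S)$.

Let $r=\Rad_n(S)$, which we may assume positive and finite, and let
$\beta=4r/\sqrt n$. By \eqref{eq:repeat} with $m=1$, the sup-norm diameter of $S$
is at most $\beta$. Let $\fat_\veps$ denote the largest number of points that can
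be shattered with margin $\veps/2$. If $d\le n$ points are so shattered by $S$,
then $\Rad_d(S)\ge d\veps/2$, and \eqref{eq:repeat} gives
$r\ge\veps\sqrt{nd}/4$. For $\veps>4r/n$ this rules out $d=n$, and so
$\fat_\veps(S)\le\beta^2/\veps^2$.

By \citet[Lemma~3.5]{ABCH97}, there are universal $C_1$ and $c\in(0,1)$ such that
the sup-norm covering numbers of any $[-1,1]$-valued class on $D$ points satisfy
\[
\log\cN_\infty(\veps)\le C_1(1+\fat_{c\veps})\log^2(2D/\veps),\qquad0<\veps<1.
\]
Put $\alpha=5r/(cn)$. After translating $S$ and dividing by $\beta$, we obtain
\[
\log\cN_\infty(S,\veps)\le C_2\,\beta^2\veps^{-2}\log^2(2nK),
\qquad\alpha\le\veps<\beta.
\]
The map $\Phi$ is $1$-Lipschitz for the sup norm on $\R^\Omega$, so the diameter
and covering bounds pass to $\Phi\circ S$. Dudley's entropy bound now gives
\[
\Rad_n(\Phi\circ S)\le4\alpha n+12\sqrt n\int_\alpha^{\alpha\vee\beta}
\sqrt{\log\cN_\infty(S,\veps)}\,d\veps\le C_3\,r\log^2(2nK).\qedhere
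\]
\end{proof}

For $K\le n$ and $h=o(\log n/\log\log n)$, the factor in
Theorem~\ref{thm:shallow} is $\sqrt K\,n^{o(1)}$. At depth of order
$\log n/\log\log n$ the loss can already be nearly total.

\begin{proposition}\label{prop:threshold}
There are $K=n^{o(1)}$ and $h=O(\log n/\log\log n)$ such that every separated
$\R^K$-valued class satisfies $\Rad_n^{(h)}(\cF)\ge n^{1-o(1)}$.
\end{proposition}
\begin{proof}
We decode labels from well-separated vectors by Lipschitz extension, a device
also used by \citet{MS23}. Let $K=2^m$, and index both the coordinates and the
branches by $\mathbb F_2^m$. Take $T=\{\pm1\}$, $Q=[m]$ and
$u^j_q=((-1)^{i\cdot j})_i$. For $b\in\mathbb F_2^m$, the choice
$z^j=(-1)^{b\cdot j}$ shows that $u[T]$ contains the constant sequence $e_b$. The
assignment $\phi_q(e_b)=\frac12(-1)^{b_q}$, $\phi_q(0)=0$ is $1$-Lipschitz. So a
step with $K$ branches takes $\{\pm1\}$ to $\{\pm\frac12\}^m$. By
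\eqref{eq:tensor} and Lemma~\ref{lem:simulate},
\[
\Rad_n^{(k+1)}(\cF)\ge\frac{2^{-k}n}{1+4Kk}\qquad\text{for }n\le m^k.
\]
Take $m=\lceil\sqrt{\log n}\,\rceil$ and $k=\lceil\log n/\log m\rceil$.
\end{proof}

\subsection{Extension to other norms}

Now let $\|\cdot\|$ be any norm on $\R^K$, and measure all Lipschitz constants in
it. Let $\kappa$ be its Banach--Mazur distance to $\ell_2^K$, that is, the least
number such that $|y|\le\|y\|\le\kappa|y|$ for all $y$ and some Euclidean norm
$|\cdot|$. Let $\omega$ be as in \eqref{eq:omega}, and recall that $\cF_0$
consists of the two constant functions $\pm e$.

\begin{theorem}[Only Euclidean contraction can be iterated]\label{thm:norms}
We have $\Rad_n^{(h)}(\cF_0)\le\kappa^{h+1}\sqrt n$, and \eqref{eq:growth} holds
for every $0<\lambda<\omega$, with constants depending on $\lambda$ and the norm.
Moreover:
\begin{enumerate}
\item If the norm is Euclidean, then $\Rad_n^{(h)}(\cF_0)\le\sqrt n$ for all $n$
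and $h$.
\item If it is not, there are $c,C,\delta>0$ such that
$\Rad_n^{(h)}(\cF_0)\ge cn^{1/2+\delta}$ whenever $h\ge C\log n$.
\item For the $\ell_p$ norm with $2\le p\le\infty$, we have
$\Gamma^{(h)}(\cF_0)^{1/h}\to K^{1/2-1/p}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $W(S)=\E\sup_{s\in S}\sum_t\langle\gamma_t,s_t\rangle$, where the inner
product and the standard Gaussian vectors $\gamma_t$ are those of $|\cdot|$. All
our maps are $\kappa$-Lipschitz for $|\cdot|$. The Sudakov--Fernique inequality
says that a centered Gaussian process with smaller increments has a smaller
expected supremum. Together with the comparison of Rademacher and Gaussian
averages, it gives
\[
W(\Phi\circ S)\le\kappa W(S),\qquad
\Rad(\phi\circ S)\le\sqrt{\pi/2}\,\kappa W(S).
\]
Since $W$ is unchanged by convex hulls and $W(S_0)\le\sqrt{2n/\pi}$, the upper
bound and item~1 follow. The lower bound was established for every norm in the
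proof of Theorem~\ref{thm:exact}. For item~3, the vectors $v_k=K^{-1/p}e_k$ give
$\omega\ge K^{1/2-1/p}\ge\kappa$.

For item~2 it suffices to show that $\omega>1$, since we can then apply
\eqref{eq:growth} with $\lambda>1$ at depth $\lfloor\log_An\rfloor$. Suppose that
$\omega=1$. For unit vectors $a$ and $b$, the pair $(a\pm b)/2$ is admissible in
\eqref{eq:omega}, so
\[
\|a+b\|^2+\|a-b\|^2\le4.
\]
Conditions of this kind classically characterize inner product spaces
\citep{Day47,Schoenberg52}; we include the short argument. In a two-dimensional
subspace, let $|\cdot|\le\|\cdot\|$ now be the norm of the centered ellipse of
least area containing the unit ball. The contact set $Z=\{a:|a|=\|a\|=1\}$ is
closed and symmetric, and by John's theorem it spans the plane. For $a,b\in Z$,
\[
4=|a+b|^2+|a-b|^2\le\|a+b\|^2+\|a-b\|^2\le4,
\]
so $\|a+b\|=|a+b|$. An arc of the ellipse complementary to $Z$ would be shorter
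than half the ellipse and would have endpoints $a,b\in Z$. Its midpoint
$(a+b)/|a+b|$ would then lie in $Z$, which is impossible. Hence every plane is
Euclidean, the parallelogram law holds, and the norm is Euclidean.
\end{proof}

For $1\le p<2$ the rate per layer lies between $K^{1/p-1/2}/16$ and
$K^{1/p-1/2}$. The upper bound holds because $\kappa\le K^{1/p-1/2}$. The lower
bound is trivial for $K<8$. Otherwise put $m=\lfloor K/8\rfloor$ and
$b=K^{1/p-1}/4$. With $T=\{\pm1\}$, $Q=[m]$ and $u_q^j=e_j$, the set $u[T]$
contains every constant sequence with value in $\{\pm1/K\}^K$. By the
Gilbert--Varshamov bound, $2^m$ of these values have pairwise Hamming distance at
least $K/4$. They are at $\ell_p$ distance at least $2b$ from one another and
from $0$. As in Proposition~\ref{prop:threshold}, one step therefore produces
$\{\pm b\}^m$. So \eqref{eq:power} holds with $\ell=1$ and
$\mu=b\sqrt m\ge K^{1/p-1/2}/16$.

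Finally, the Sudakov--Fernique inequality only needs the maps to be Lipschitz on
the values that the class actually takes. If we ask the same of other norms, the
linear lower bound of Theorem~\ref{thm:collapse} extends to every non-Euclidean
norm in dimension at least three. Call a real function $\mathcal W$ on the
nonempty finite subsets of $(\R^K)^n$ \emph{lossless} if
\begin{itemize}
\item $\mathcal W(S')\le\mathcal W(S)$ whenever $S'\subseteq\conv S$;
\item $\mathcal W(\Phi\circ S)\le\mathcal W(S)$ whenever each $\Phi_t$ is
$1$-Lipschitz on $\{s_t:s\in S\}$;
\item $\Rad(\phi\circ S)\le\mathcal W(S)$ whenever each $\phi_t$ is a linear
functional of norm one.
\end{itemize}
For a Euclidean norm, $\sqrt{\pi/2}\,W$ is lossless and equals $\sqrt n$ on
$\cF_0(x_{1:n})$.

\begin{proposition}\label{prop:lossless}
For every non-Euclidean norm on $\R^K$ with $K\ge3$ there is $c>0$ such that, for
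all $n$, every lossless $\mathcal W$ satisfies
$\mathcal W(\cF_0(x_{1:n}))\ge cn$.
\end{proposition}
\begin{proof}
\citet[Theorem~3]{Geher16} proved that such a space contains points
$p_0,\ldots,p_3$ and distinct $a,b\in\conv\{p_0,\ldots,p_3\}$ with
$\|a-p_i\|=\|b-p_i\|$ for all $i$. Rescale so that the $p_i$ have diameter at
most $2/3$. The set $P$ of the four constant sequences $p_i$ is then a
$1$-Lipschitz image of the constant sequences $\pm e$ and $\pm e/3$. Hence
$\mathcal W(P)\le\mathcal W(\cF_0(x_{1:n}))$.

The map that fixes each $p_i$ and exchanges $a$ with $b$ is an isometry of these
six points, and $\conv P$ contains the constant sequence $a$. So the proof of
Lemma~\ref{lem:swap} applies to the sets $P\cup B_j$, with $a$ and $b$ in place
of $0$ and $e_2$. It gives
\[
\mathcal W(P)\ge\mathcal W(\{a,b\}^n)\ge\tfrac n2\|a-b\|.\qedhere
\]
\end{proof}

We do not know whether a linear lower bound can hold for a strictly convex norm
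when the maps must be Lipschitz on all of $\R^K$. We also do not know whether
exponential depth is needed to reach order $n$ in Theorem~\ref{thm:collapse} for
fixed $K$.

\end{document}
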